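# Stabilizing IEEE 802.11 Exponential Backoff for an Infinite Population with a log* Inter-Frame Space

Claude

*Autonomous unpublished manuscript*

**Abstract** — Decoupled queueing models of the IEEE 802.11 DCF predict that exponential backoff has a stable region even for an infinite population. In contrast, backoff without carrier sensing is known to be unstable for such a population at every positive load. We determine how much inter-frame spacing is needed to restore stability. We consider Poisson arrivals, one packet per node, and probabilistic exponential backoff with retransmission factor $q$ and no cut-off phase. A packet in phase $i$ extends its DIFS by $d_i$ mini-slots, where $d_i$ is nondecreasing. Without a decoupling assumption, we prove that stability at any positive load requires $d_i\ge\log^*i-O(1)$, where $\log^*$ is the iterated logarithm. Conversely, for every positive integer $h$ with $q>1/(h+1)$, an explicit schedule with $d_i\le h\log^*i+O(1)$ is stable and has finite mean delay at all sufficiently small loads. The minimal growth therefore has order $\log^*i$ for every $q$, and equals $\log^*i+O(1)$ for $q>1/2$. Finally, let the ratio $a$ of mini-slot length to successful transmission time tend to zero. If collisions last no longer than successes, tuning $h$ and the initial attempt probability gives stability and finite mean delay at all loads up to $1-O(\sqrt{a\ln(1/a)})$.

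*Keywords: stability analysis, exponential backoff, IEEE 802.11 DCF, inter-frame space, infinite population.*

## I. INTRODUCTION AND OVERVIEW

The distributed coordination function (DCF) of IEEE 802.11 controls access to a shared channel by two rules. Under the first, a node may transmit only after the channel has been idle for a *Distributed Inter-Frame Space* (DIFS). Under the second, each collision moves a packet to the next backoff phase, in which it transmits less often. The Basic and RTS/CTS access mechanisms share these rules and differ in the durations of successes and collisions. In both, the backoff responds to congestion while the DIFS stays fixed.

Bianchi [1] analyzed the saturated DCF by treating the collisions of a node as independent events. Yin, Wong and Lee [2] extended this approach to unsaturated nodes. They derived a stable throughput region and a bounded delay region for the retransmission factor $q$, and found that the former remains non-empty as the population tends to infinity.

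Exact analyses of the infinite population point the other way. Kelly and MacPhee [3] proved instability for subexponential backoff, and Aldous [4] proved it for binary exponential backoff at every positive arrival rate. Goldberg and Lapinskas extended the conclusion to most backoff sequences [5], and recently to all of them [6]. Thus no choice of attempt probabilities removes the instability. The classical stability theorems for backoff [7], [8] concern a fixed finite population.

Stable protocols are known once the backoff rule is replaced or supplemented by other mechanisms. Examples are tree and stack algorithms [9], [10], feedback control of the attempt probability [11], and schedules based on a common clock [12]. Closer to our setting, Bender et al. [13] obtain constant throughput from a modified backoff in which nodes send busy tones and reset their attempt probabilities. Iterated logarithms occur in [14], where they measure the number of channel accesses.

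In this paper we leave exponential backoff unchanged and ask whether the other rule of the DCF can supply the region predicted in [2]. We let a packet in phase $i$ wait for $d_i$ idle mini-slots beyond the DIFS. The mechanism is the arbitration inter-frame space of 802.11e [15], assigned here by backoff phase instead of traffic class. A packet remembers only its phase and the length of the current idle period. It sends no additional signal and never increases its attempt probability. Since it senses the carrier, the theorem of [6] does not apply.

Our main contribution is to find the slowest growth of a nondecreasing sequence $d_i$ that permits stability.

1) Stability at any positive load requires $d_i\ge\log^*i-O(1)$ (Theorem 1). In particular, every bounded inter-frame space fails.

2) If $q>1/(h+1)$, a schedule with $d_i\le h\log^*i+O(1)$ is stable at all sufficiently small loads (Theorem 2), with finite mean delay. For binary exponential backoff, it suffices to add two mini-slots on entering phases $2,4,8,24,4120,\dots$. For $q>1/2$, the two bounds agree up to an additive constant.

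3) For a small normalized mini-slot length $a$, and collisions no longer than successes, tuned schedules of this form have finite mean delay at all loads up to $1-O(\sqrt{a\ln(1/a)})$ (Theorem 3).

The proof of Theorem 1 is a quantitative adaptation of Aldous's jamming argument [4]. The positive results rest on a Lyapunov function with one exponential term for each phase. All results concern the Poisson infinite-population model with probabilistic backoff. We make no claim about nodes that queue several packets, and the constants are not optimized for practical parameters.

Section II defines the model and proves the drift inequality. Section III treats the stable throughput region, and Section IV the bounded delay region. Section V concludes.

## II. QUEUING MODEL OF THE DCF WITH A GROWING INTER-FRAME SPACE

### A. *Cycles of the Channel*

Time is measured in mini-slots. A channel *slot* is idle, successful or collided according as zero, one or several packets are transmitted in it. Its length is then $1$, $T_S$ or $T_C$, where $1\le T_C\le T_S$. The lengths of busy slots include the ordinary DIFS. We write $a=1/T_S$.

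Packets arrive as a Poisson process of rate $\lambda>0$, each at a new node. The *load* is $\lambda T_S$. We date a packet from the end of its initial DIFS and use the access rule of [2]:

1) A packet that arrives in an idle slot is in phase 0 and transmits in the next slot.

2) A packet that arrives in a busy slot starts in phase 1.

3) A successful packet leaves. A collided packet moves up one phase.

The *position* of a slot is the number of idle slots between it and the preceding busy slot. Fix integers $0=d_1\le d_2\le\cdots$. A packet in phase $i\ge1$ is silent at positions below $d_i$. At every other position it transmits independently with probability

$$p_i=p\,q^{i-1},\qquad 0<p,q<1. \tag{1}$$

The protocol of [2] has $p=q$ and $d_i\equiv0$.

A *block* is a maximal interval of phases on which $d_i$ is constant. Let $1=b_1<b_2<\cdots$ be the first phases of the blocks, and let $b(i)$ be the first phase of the block containing $i$. A schedule has *step* $h$ if it has infinitely many blocks and $d_i=h(j-1)$ on the $j$th block. We denote by $\log^*x$ the number of times $\log_2$ must be applied to $x$ to obtain a value at most 1.

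A *cycle* is a possibly empty run of idle slots followed by one busy slot. At the start of a cycle, let $N_i$ be the number of packets in phase $i$. The finitely supported vector $N=(N_1,N_2,\dots)$ is a Markov chain. We call the network *stable* if the mean time to return to the empty state is finite. A stable network is regenerative, so its output rate equals its input rate.

One cycle can be generated as follows. Each backlogged packet $x$ independently draws the first position $\sigma_x$ at which it would transmit. At position $s\ge1$, a number $Z_s$ of phase-0 packets would transmit, where the $Z_s$ are independent Poisson$(\lambda)$ variables. The busy slot is at the earliest of these transmissions. The mean length of a cycle is therefore at most

$$\bar T=T_S+(1-e^{-\lambda})^{-1} \tag{2}$$

from every state.

Let $x$ be in phase $i$. It collides only if $\sigma_x$ equals the first position at which another packet would transmit. That position is independent of $\sigma_x$, and is at least $d_i$ with probability at most $e^{-\lambda(d_i-1)}$. Hence, whatever the backlog,

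$$\Pr\{x\text{ collides in the cycle}\}\le p_i\,e^{-\lambda(d_i-1)}. \tag{3}$$

Let $A$ be the number of new packets in phase 1 at the end of the cycle. These are the collided phase-0 packets and the arrivals during the busy slot. A Poisson$(\lambda)$ variable conditioned to be positive is stochastically at most $1+\text{Poisson}(\lambda)$. Thus, conditionally on all the $\sigma_x$ and on the first $s$ with $Z_s>0$,

$$A\le_{st}1+\text{Poisson}(\lambda+\lambda T_S). \tag{4}$$

Moreover, $A>0$ requires an arrival in the busy slot, or a first positive $Z_s$ of size at least two, or a positive $Z_s$ at $s=\min_x\sigma_x$. Therefore

$$\Pr\{A>0\}\le\lambda(T_S+2). \tag{5}$$

### B. *Drift of the Backlog*

Consider a schedule with step $h$. Choose $v_1>0$ and a decreasing sequence $u_1>u_2>\cdots$ with limit $u_\infty>0$. Define

$$F_i=\exp\Big(\sum_{k\ge i}u_kN_k\Big),\qquad v_{i+1}=\frac{e^{\lambda(d_i-1)}}{p_i},\qquad V=\sum_{i\ge1}v_i(F_i-1). \tag{6}$$

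The last sum has finitely many nonzero terms. A prime will denote the value of a quantity at the start of the next cycle.

For a non-empty state, let $m$ be the lowest occupied phase. With $k$ ranging over the block of $m$, put

$$G=\sum_kp_kN_k\ge p_m,\qquad \delta=\min_k(u_k-u_{k+1}).$$

Let $\Delta\ge0$ be the decrease of $\sum_ku_kN_k$ due to the packets present at the start of the cycle. A success in phase $k$ contributes $u_k$ to $\Delta$, and each collided packet in phase $k$ contributes $u_k-u_{k+1}$.

**Lemma 1.** *In every non-empty state,*

$$\frac{E[V'-V]}{F_1}\le1+v_1E\big[e^{u_1A-\Delta}-1\big]-(v_2+\dots+v_m)E\big[1-e^{-\Delta}\big]. \tag{7}$$

*Consequently,*

$$\frac{E[V'-V]}{F_1}\le1+v_1E\big[e^{u_1A}-1\big]-\omega_m\psi, \tag{8}$$

*where*

$$\omega_m=v_1e^{-\lambda hm}+\frac1{p_m}\sum_{l=1}^{m-1}q^le^{-\lambda h(l+1)}, \tag{9}$$

$$\psi=(1-e^{-hG})\max\big\{(1-G)(1-e^{-u_\infty}),\ 1-e^{-\delta}\big\}. \tag{10}$$

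**Proof:** We have $F_1=\dots=F_m$. New packets enter only phase 1, so $F_1'=F_1e^{u_1A-\Delta}$ and $F_i'=F_1e^{-\Delta}$ for $2\le i\le m$. These identities give the last two terms of (7).

For $i\ge m$, let $S_i$ be the number of phase-$i$ packets that collide. Since $u_k$ decreases, $F_{i+1}'\le F_{i+1}e^{u_iS_i}$. Label the phase-$i$ packets $1,\dots,N_i$. The increments of $x\mapsto e^{u_ix}$ increase, so

$$e^{u_iS_i}-1\le\sum_{x=1}^{N_i}\mathbf 1\{x\text{ collides}\}\big(e^{u_ix}-e^{u_i(x-1)}\big).$$

By (3), each indicator has mean at most $1/v_{i+1}$. Hence

$$v_{i+1}E\big[(F_{i+1}'-F_{i+1})^+\big]\le F_{i+1}(e^{u_iN_i}-1)=F_i-F_{i+1}. \tag{11}$$

The right side sums over $i\ge m$ to $F_1-1$. This proves (7).

Next consider the $h$ positions $d_m,\dots,d_m+h-1$. Earlier blocks are empty, and later blocks cannot transmit at these positions. With probability at least

$$e^{-\lambda(d_m+h-1)}(1-e^{-hG}),$$

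all $Z_s$ with $s\le d_m+h-1$ vanish and the block of $m$ transmits at one of these positions.

On this event $\Delta\ge\delta$, and $\Delta\ge u_\infty$ if the slot is successful. The transmitting set is distributed as the outcome of independent attempts conditioned to be non-empty. By conditioning on its first member in a fixed ordering, we see that it has a second member with probability at most $G$. Therefore

$$E[1-e^{-\Delta}]\ge e^{-\lambda(d_m+h-1)}\psi.$$

Since $d_m-d_{m-l}\le hl$, we have $(v_1+\dots+v_m)e^{-\lambda(d_m+h-1)}\ge\omega_m$. Finally,

$$e^{u_1A-\Delta}-1\le(e^{u_1A}-1)-(1-e^{-\Delta}).$$

Substituting these three inequalities into (7) gives (8). ∎

We use the lemma to verify the following form of Foster's criterion [16].

**Drift Condition (DC):** *There are $\varepsilon>0$ and a function $U\ge0$ such that $E[U']<\infty$ in the empty state, and $E[U'-U]\le-\varepsilon F_1$ in every other state.*

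Let $\tau$ be the number of cycles needed to reach the empty state. Summing the drift up to $\min(\tau,t)$ and letting $t\to\infty$ gives

$$E_N\sum_{t<\tau}F_1(N(t))\le U(N)/\varepsilon. \tag{12}$$

Since $F_1\ge1$, it follows from (2) and (12) that the **DC** implies stability.

## III. STABLE THROUGHPUT REGION FOR AN INFINITE POPULATION

We first show that a long block makes the network unstable. We then show that a block may nevertheless be exponentially long in its first phase.

### A. *Necessary Condition on the Inter-Frame Space*

**Theorem 1.** *Suppose that the network is stable for some $\lambda>0$. Then there is a constant $C$ such that every block with first phase $b$ contains at most $e^{Cb^2}$ phases. Consequently, $d_i\ge\log^*i-O(1)$.*

**Proof:** Let $R<\infty$ be the mean return time to the empty state. Fix a block with first phase $b$ that contains the phases $b,\dots,b+B-1$. Constants $C$ may depend on $\lambda,p,q,R$, but not on $b$ or $B$.

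Call a slot a *tick* if its position is at least $d_b$. Packets in phases $b$ and above transmit only at ticks. By stability there are almost surely infinitely many ticks. Split the arrivals into two independent streams of rate $\lambda/2$, and put

$$c_0=\frac{\lambda^2}{8}e^{-\lambda/2},\qquad f=c_0(1-p_b)\prod_{1\le k<b}p_k^2,\qquad W_k=\frac1{p_k}.$$

Here $c_0$ is the probability that a given stream brings exactly two packets in one mini-slot.

*Step 1: Packets entering the block.* Call a packet *eager* if it transmits at every opportunity while its phase is below $b$. Two eager packets that arrive together collide with each other until they reach phase $b$. Thus, with probability at least $f$, the empty network reaches a state with a packet in phase $b$ before becoming empty again. Start from such a state, call that packet the *anchor*, and number the ticks $1,2,\dots$.

For each $s\ge1$, sample the following in advance, independently over $s$:

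- the first-stream arrivals in the first mini-slot of tick $s$;
- their transmission decisions in phases below $b$;
- independent uniform variables $\xi_{s,t}$ on $[0,1]$, for $t>s$.

When the first of these packets is in a phase $k$ of the block at tick $t$, it transmits if and only if $\xi_{s,t}\le p_k$. Call it a *seed* if exactly two packets arrive, both are eager, and $\xi_{s,s+1}>p_b$. Each tick produces a seed with probability $f$.

A seed from tick $s$ is in phase $b$ at the start of tick $s+2$. Indeed, if tick $s$ is idle, the pair collides in phase 0 at tick $s+1$. Otherwise it starts in phase 1. In either case no tick occurs while the pair is in phases $1,\dots,b-1$, because it then transmits at a position below $d_b$. The condition on $\xi_{s,s+1}$ excludes a transmission in phase $b$ at tick $s+1$.

From tick $s+2$ on, define the *nominal phase* of the seed by treating all its transmissions as collisions. While the nominal phase lies in the block, it is the actual phase unless the seed has succeeded at a tick.

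Put $K=6/(1-q)$ and $\ell_k=\lceil KW_k\rceil\le2KW_k$. For $k$ in the block and $t>\ell_k$, let $Y_k(t)$ count the seeds from ticks $t-\ell_k,\dots,t-2$ with nominal phase $k$ at the start of tick $t$. This is a sum of independent indicators. Its mean is $f$ times the expected time that a seed spends in nominal phase $k$ during the $\ell_k-1$ ticks starting with tick $s+2$.

The mean time to reach phase $k$ is at most $W_k/(1-q)$. With probability at least $1/2$, the time is at most twice this bound, which leaves at least $\lceil W_k\rceil$ ticks. The stay in phase $k$, truncated at $\lceil W_k\rceil$, has mean at least $W_k/2$. Hence $E[Y_k(t)]\ge fW_k/4$, and the Chernoff bound gives

$$\Pr\{Y_k(t)\le fW_k/8\}\le e^{-fW_k/32}. \tag{13}$$

*Step 2: Starting a jam.* Define

$$\vartheta=\frac f{128K},\qquad g=2\ln\frac2\vartheta,\qquad L=\Big\lceil\frac{16g}f\Big\rceil,\qquad \alpha=\frac{fq^{L+1}}{64K},$$

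$$t_0=\max\big\{\ell_{b+L},\ \lceil\alpha^{-1}\ln(8L/\alpha)\rceil\big\}.$$

These quantities satisfy

$$1/f\le L\le e^{Cb^2},\qquad t_0\le e^{C(L+b)}. \tag{14}$$

We may therefore assume $B\ge L$.

We force the anchor to be silent at ticks $1,\dots,t_0$, and force two second-stream packets to transmit at each of ticks $2,\dots,t_0$. For the latter, let two such packets arrive in the first mini-slot of the preceding slot. They transmit surely if that slot is idle, and with probability $p$ each if it is busy.

Whether a slot precedes a tick is determined before its arrivals are revealed. These variables can therefore also be sampled in advance, tick by tick. We obtain an event of probability at least $c_1^{t_0}$, where $c_1=c_0p^2(1-p)$. It is determined by variables that are independent of the seeds and are not used after tick $t_0$. Condition on this event. Inequality (13) is unaffected.

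*Step 3: Sustaining the jam.* Call a tick *jammed* if the attempt probabilities of the packets in the block sum to at least $g$. If $Q$ of these packets transmit in a jammed tick, then, given the past,

$$\Pr\{\text{success}\}\le\Pr\{Q\le1\}\le2E[2^{-Q}]\le2e^{-g/2}=\vartheta.$$

Let $X_k(t)$ count the ticks $s>t_0$ in $[t-\ell_k,t-1]$ that are both jammed and successful. Successive conditioning gives $E[e^{X_k(t)}]\le e^{2\vartheta\ell_k}\le e^{fW_k/32}$. Hence

$$\Pr\{X_k(t)\ge fW_k/16\}\le e^{-fW_k/32}. \tag{15}$$

For $t>t_0$, let $k(t)$ be the largest $k\in[b,b+B-L]$ with $\ell_{k+L}<t$. Either $k(t)=b+B-L$, or $t\le2KW_{k(t)}q^{-L-1}$. Thus

$$fW_{k(t)}/32\ge\min(\alpha t,\beta),\qquad\text{where }\beta=fW_{b+B-L}/32.$$

Call $t$ *bad* if the event in (13) or (15) occurs for some $k\in\{k(t),\dots,k(t)+L-1\}$. This has probability at most $2L(e^{-\alpha t}+e^{-\beta})$. Put $t_1=\lfloor e^\beta/(8L)\rfloor$. By the choice of $t_0$, with probability at least $1/2$ none of the ticks $t_0+1,\dots,t_0+t_1$ is bad.

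In that case all these ticks are jammed, by induction. Suppose that those before $t$ are jammed. There is no success at ticks $2,\dots,t_0$, so at most $X_k(t)$ of the seeds counted by $Y_k(t)$ have left. Each of the $L$ phases under consideration then contains at least $fW_k/16$ packets. Their attempt probabilities sum to at least $Lf/16\ge g$, so tick $t$ is jammed.

*Step 4: The return time.* The anchor remains until tick $t_0+1$. Since $g>1$, the block contains at least two packets at a jammed tick, and one of them remains until the next tick. Thus the network does not empty before tick $t_0+t_1$, and

$$R\ge\tfrac12 f\,c_1^{t_0}\lfloor e^\beta/(8L)\rfloor .$$

By (14), this implies $\beta\le e^{C(L+b)}$. On the other hand, $\beta\ge fq^{-(B-L)}/32$. Hence $B\le C(L+b)$, which is at most $e^{Cb^2}$ after increasing $C$. In particular, no block is infinite. The bound on $d_i$ is deduced in the Appendix. ∎

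The case $d_i\equiv0$ is the DCF counterpart of Aldous's theorem. It shows that the region predicted in [2, eq. (30)] is empty when the infinite population is modeled directly, under either access mechanism.

### B. *Stable Throughput Region of Exponential Backoff*

Our sufficient condition on the blocks is

$$\sum_{i\ge1}q^{b(i)}=\sum_{j\ge1}(b_{j+1}-b_j)\,q^{b_j}<\infty. \tag{16}$$

It holds for the linear schedule $b_j=j$. It also holds for

$$b_1=1,\qquad b_2=2,\qquad b_{j+1}=b_j+\lceil q^{-b_j/2}\rceil\quad(j\ge2). \tag{17}$$

The Appendix shows that (17) gives $d_i\le h\log^*i+O(1)$.

**Theorem 2.** *Let the schedule have step $h$ and satisfy (16), and suppose that*

$$q>\frac1{h+1}. \tag{18}$$

*For every $p$, $T_S$ and $T_C$, there is $\lambda_0>0$ such that the **DC** holds for all $0<\lambda\le\lambda_0$. In particular, the network is stable at these rates.*

**Proof:** Condition (18) says that $h\sum_{l\ge1}q^l>1$. Choose an integer $l_0$ and numbers $\gamma\in(0,1)$ and $\varepsilon>0$ such that

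$$(1-\gamma)^4\,h\sum_{l=1}^{l_0}q^l\ge1+2\varepsilon. \tag{19}$$

Choose $m_0>l_0$ with $hp_{m_0}<1-e^{-\gamma}$. Then $1-e^{-hp_m}\ge(1-\gamma)hp_m$ for $m\ge m_0$. Next choose $M$ so large that

$$(1-e^{-\gamma})(1-e^{-Mp_m})\ge hp_m \tag{20}$$

for $m=m_0$. By concavity, (20) holds for all $m\ge m_0$. Set

$$u_k=\ln(1/\gamma)+M\sum_{i\ge k}p_{b(i)}.$$

These numbers are finite by (16). They give $e^{-u_\infty}=\gamma$ and $\delta=Mp_{b(m)}\ge Mp_m$. Restrict $\lambda$ so that $e^{-\lambda hm_0}\ge1-\gamma$.

Suppose first that $m\ge m_0$. If $G\le\gamma$, the first entry of the maximum in (10) gives $\psi\ge(1-\gamma)^3hp_m$. If $G>\gamma$, the second entry and (20) give $\psi\ge hp_m$. Also, by (9),

$$\omega_m\ge\frac{1-\gamma}{p_m}\sum_{l=1}^{l_0}q^l .$$

Hence $\omega_m\psi\ge1+2\varepsilon$ by (19).

If $m<m_0$, then

$$\omega_m\psi\ge(1-\gamma)v_1(1-e^{-p_{m_0}})(1-e^{-Mp_{m_0}}).$$

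Choose $v_1$ so that this is also at least $1+2\varepsilon$.

Neither $u_1$ nor $v_1$ depends on $\lambda$. By (4), (5) and the Cauchy–Schwarz inequality,

$$E[e^{u_1A}-1]\le\big(E[e^{2u_1A}]\Pr\{A>0\}\big)^{1/2}\longrightarrow0$$

as $\lambda\to0$, uniformly in the state. For small $\lambda$, (8) therefore gives $E[V'-V]\le-\varepsilon F_1$ in every non-empty state. In the empty state, $E[V']$ is finite by (4). ∎

Condition (18) has a simple interpretation. However large the backlog in later blocks, it can occupy at most one of every $h+1$ slots in which a waiting packet may transmit. Thus $1/(h+1)$ takes the place of the collision probability, which $q$ must exceed in the analysis of [2].

Theorems 1 and 2 show that the least growth of $d_i$ compatible with a positive stable load has order $\log^*i$ for every $q$. For $q>1/2$ we may take $h=1$, and the least growth is $\log^*i+O(1)$.

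## IV. BOUNDED DELAY REGION FOR AN INFINITE POPULATION

### A. *Bounded Delay Condition*

A finite mean return time does not by itself bound the mean delay. The factor $F_1$ in the **DC** supplies the additional estimate.

**Lemma 2.** *Under the **DC**, the long-run mean packet delay is finite. The stationary backlog at the start of a cycle has a finite exponential moment.*

**Proof:** Let $|N|=\sum_iN_i$, so that $F_1\ge e^{u_\infty|N|}$. By (12), the sum of $F_1$ over a regeneration period has finite mean. This proves the second assertion.

In one cycle, the packets initially present accumulate expected delay at most $\bar T|N|$. New packets arrive only in the last idle slot or in the busy slot. They accumulate expected delay at most $(T_S+1)(1+\lambda+\lambda T_S)$. The total is bounded by a constant times $F_1$, so the delay accumulated in a regeneration period has finite mean. Each period serves at least one packet, and the renewal-reward theorem completes the proof. ∎

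In particular, the mean delay is finite throughout the region of Theorem 2.

### B. *Bounded Delay Region of Exponential Backoff*

We now show that the bounded delay region approaches full load when mini-slots are short.

**Theorem 3.** *Fix $q\in(0,1)$ and blocks satisfying (16) with $b_2=2$, such as (17). Put $\Theta=\sum_{i\ge2}q^{b(i)-1}$. For $0<\eta\le1/2$, set*

$$\zeta=\frac1{1+\ln(1/\eta)},\qquad p=\frac{q\eta^2}{6400(1+\Theta)},\qquad h=\Big\lceil\frac1p\ln\frac{400}\zeta\Big\rceil . \tag{21}$$

*If $T_S\ge400/(p\zeta)$ and $T_C\le T_S$, then the schedule with step $h$ is stable and has finite mean delay at every load $\lambda T_S\le1-\eta$. For sufficiently small $a$, one may take $\eta=C\sqrt{a\ln(1/a)}$, where $C$ depends only on $q$ and the blocks.*

**Proof:** The hypotheses imply

$$\lambda/p\le\zeta/400,\qquad hp\ge1,\qquad\lambda h\le1/50.$$

By (4), $A\le_{st}1+\text{Poisson}(2)$. The function $\exp(\eta+2(e^\eta-1))-1$ is convex, vanishes at 0, and is less than $5.5$ at $\eta=1/2$. Hence

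$$E[A]\le3,\qquad E[e^{\eta A}-1]\le11\eta. \tag{22}$$

These bounds also hold under the conditioning in (4).

Choose

$$v_1=\frac9{\eta^2},\qquad u_1=\eta,\qquad u_2=\frac\eta2,\qquad u_k-u_{k+1}=\frac{\eta\,q^{b(k)-1}}{4\Theta}\quad(k\ge2).$$

Then $u_\infty=\eta/4$. To account for idle time when phase 1 holds few packets, we add a concave term to $V$. Define

$$H(0)=0,\qquad H(n+1)-H(n)=\zeta\eta\sum_{n<l\le1/\eta}\frac1l .$$

The function $H$ is concave, its increments lie in $[0,\eta]$, and $H\le1$. We verify the **DC** with $\varepsilon=1$ for

$$U=V+v_1F_2H(N_1).$$

In the empty state, $E[U']$ is finite by (22). There are two other cases.

*Case 1: $m\ge2$.* Write $y=q^{m-1}=p_m/p$. Then $hG\ge y$ and $\eta y/(4\Theta)\le\delta\le\eta/4$. From (10),

$$\psi\ge\frac y2\cdot\frac12\cdot\frac\eta5\quad\text{if }G\le\tfrac12,\qquad\qquad \psi\ge\frac13\cdot\frac\delta2\quad\text{if }G>\tfrac12 .$$

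In both cases $\psi\ge y\eta/(24(1+\Theta))$. The term $l=1$ of (9) gives $\omega_m\ge q/(2py)$. By (21), $\omega_m\psi\ge133/\eta$.

Here $N_1=0$ and $F_2'\le F_1$. The added term of $U$ therefore has drift at most $v_1F_1E[H(A)]\le3\eta v_1F_1$. Using (8) and (22), we obtain

$$\frac{E[U'-U]}{F_1}\le1+14\eta v_1-\frac{133}\eta=1-\frac7\eta\le-1 .$$

*Case 2: $m=1$.* Write $n=N_1$. Let $\mathcal E$ be the event that only phase-1 packets transmit in the busy slot, and let $\chi=\Pr\{\mathcal E^c\}$.

Let $\sigma$ be the first position at which a phase-1 packet would transmit. Then $E[\sigma]\le1/(pn)$ and $\Pr\{\sigma\ge h\}\le e^{-hpn}$. The event $\mathcal E$ can fail only if $\sigma\ge h$ or $Z_s>0$ for some $s\le\sigma$. Thus

$$\chi\le e^{-hpn}+\frac\lambda{pn}\le\frac\zeta{200n}. \tag{23}$$

On $\mathcal E$, either one packet leaves or at least two move to phase 2. In both cases $\Delta\ge\eta$. Also, given $\mathcal E$, we have $A\le_{st}\text{Poisson}(1-\eta)$. Therefore

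$$E[e^{\eta A-\Delta}\mid\mathcal E]\le\exp\big((1-\eta)e^\eta-1\big)\le e^{-\eta^2/2}.$$

Applying (22) on $\mathcal E^c$, we obtain from (7)

$$E[V'-V]\le F_1\big[1+v_1(-0.4\eta^2+11\eta\chi)\big]. \tag{24}$$

Since $0\le H\le1$, inequality (11) bounds the drift of the added term by

$$v_1F_2E[H(N_1')-H(n)]+\frac{v_1}{v_2}F_1,\qquad\text{where }\frac{v_1}{v_2}=v_1pe^{\lambda}\le1. \tag{25}$$

If $n>1/\eta$, then $H(n)$ is the maximum of $H$, so the first term in (25) is nonpositive. By (23), also $11\eta\chi\le0.055\eta^2$.

If $n\le1/\eta$, concavity gives

$$H(N_1')-H(n)\le\big(H(n+1)-H(n)\big)(N_1'-n)-\frac{\zeta\eta}n\mathbf 1\{N_1'<n\}.$$

On $\mathcal E$, at least one packet leaves phase 1 and the mean number entering is below one. Hence $E[N_1'-n]\le3\chi$ and $\Pr\{N_1'<n\}\ge(1-\chi)/e\ge1/3$. Moreover, $F_1=e^{\eta n}F_2\le eF_2$. It follows from (23) that

$$11\eta\chi F_1+F_2E[H(N_1')-H(n)]\le\eta F_2\Big((11e+3)\chi-\frac\zeta{3n}\Big)\le0 .$$

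For both ranges of $n$, adding (24) and (25) now gives

$$E[U'-U]\le F_1\big(2-v_1\eta^2/3\big)=-F_1.$$

The **DC** holds, and Lemma 2 applies.

The condition on $T_S$ has the form $\eta^2\ge C'a(1+\ln(1/\eta))$, which gives the last assertion. ∎

For $T_C=T_S$, the maximum load given by the characteristic equation [2, eq. (11)] is $1-\Theta(\sqrt a)$, with $\Theta(\cdot)$ here denoting order of magnitude. The loss in Theorem 3 is within a factor $O(\sqrt{\ln(1/a)})$ of this prediction. The theorem also covers RTS/CTS access, although it does not exploit the shorter collisions.

## V. CONCLUSION

We have determined the order of inter-frame spacing that exponential backoff needs in the infinite-population DCF. A fixed DIFS gives no stable region. Among nondecreasing schedules, growth of order $\log^*i$ is necessary, and suitable schedules of that order give stability and finite mean delay at small loads. With tuned parameters, the admissible load tends to one as the mini-slot shrinks. Two questions remain open: the exact coefficient of $\log^*i$ when $q\le1/2$, and whether the same rule bounds the delay of buffered nodes uniformly in their number.

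## APPENDIX. BLOCK LENGTHS AND THE ITERATED LOGARITHM

For Theorem 1, the bound on block lengths gives $b_{j+1}\le e^{Cb_j^2}$ after increasing $C$. Put $x_j=(C'b_j)^3$. For sufficiently large $C'$, we have $x_{j+1}\le2^{x_j}$ for all $j$. If phase $i$ lies in block $j$, then $i\le x_{j+1}$ and $d_i\ge j-1$. Hence

$$\log^*i\le j+\log^*x_1\le d_i+O(1).$$

For the blocks (17), put $y_j=\sqrt{b_j}$. Then $y_{j+1}\ge q^{-y_j^2/4}\ge2^{y_j}$ for all large $j$. Thus $\log^*b_j\ge j-O(1)$. For $i$ in block $j$,

$$d_i=h(j-1)\le h\log^*i+O(1).$$
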